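# Multistability from correlations in excitatory linear Galves–Löcherbach networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Galves–Löcherbach (LGL) network, each spike adds nonnegative weights to the stochastic intensities of its targets, and the only nonlinearity is the post-spike reset. Replica-mean-field (RMF) limits approximate such a network by clusters of neurons driven by Poisson inputs. When the clusters are single neurons, the consistency equations have exactly one solution. We show by explicit construction that the correlations neglected by this approximation can create multistability, even though all synapses are excitatory and all reset rates are positive. We prove two results.

(i) There is a periodic nearest-neighbor LGL network on $\mathbb Z^2$ with two distinct stationary regimes. No mean-field approximation is involved.

(ii) RMF limits of finite LGL networks with clusters of at most seven neurons approximate every continuous vector field on a cube, after an affine change of variables and a rescaling of time. In particular, they can have arbitrarily many stationary solutions, or rates that oscillate forever.

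Both results rest on a feedforward circuit in which a shared excitatory input lowers the output rate. The constructions use widely separated synaptic weights. Uniqueness for clusters of at most six neurons, and in particular for pairs, is not settled here.

## 1. Introduction

Neural circuits can hold distinct patterns of activity over long times. Models usually obtain this behavior from inhibition, or from a spiking rate that grows faster than linearly with the input. Linear Galves–Löcherbach (LGL) networks [3, 13] have neither feature. Their synapses are excitatory, their intensities are linear in the inputs, and their resets only discard excitation. This paper shows that they can nevertheless be multistable, and that the cause is the correlation between spike times.

### 1.1. Background

Baccelli and Taillefumier developed the replica-mean-field (RMF) approach to LGL networks in order to reach finite-size phenomena such as correlations and metastability. In the first-order limit [3], each neuron receives independent Poisson inputs whose rates are determined self-consistently. In the pair-partition limit [4], the constituents may also be pairs, inside which the exact dynamics is kept. Larger constituents are anticipated in [3] and define a hierarchy of approximations.

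So far, correlations have entered this hierarchy as quantitative corrections. The fixed-point iterations of [4] always returned a single solution, and uniqueness was left open there. Two facts suggest that uniqueness should hold at every order. Without resets, the mean rates solve a linear system. With resets but without correlations, they solve a monotone sublinear system, which has one solution (Proposition 2.1). Accordingly, the later study of metastable RMF limits by Yu and Taillefumier [21] left the excitatory linear class for exponential intensities with inhibition.

### 1.2. Aim and contributions

We ask whether correlations alone can create new stationary states. They can, both in actual networks and at a fixed order of the RMF hierarchy.

(i) Theorem 2.2 gives an LGL network on $\mathbb Z^2$ with two translation-invariant stationary regimes. Every neuron spikes spontaneously at a rate bounded away from zero, so neither regime is an absorbing state. The first-order RMF equations of the same network have only one periodic solution.

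(ii) Theorem 2.3 shows that RMF limits with clusters of at most seven neurons reproduce any continuous vector field on a cube, to any accuracy and up to rescaling. Hence no general uniqueness or convergence theorem holds at order seven or above.

These are existence results, and the parameters we use are far from physiological values. In (ii), we take the RMF limit to be defined by the Poisson Hypothesis, as in [4], and we do not study finite-replica systems. Orders two to six remain open, including the question about pairs raised in [4].

### 1.3. Methodology

The basic circuit is a complete acyclic graph on $n+1$ neurons, with weights chosen so that downstream neurons respond first. A spike of the first neuron then makes the circuit run like a binary counter, and the last neuron spikes $2^{n-1}$ times.

A shared input reaches all the neurons, with weights ordered the opposite way. It makes them spike once each, from first to last. This resets the first neuron at the cost of a single output spike, and so postpones the next burst of $2^{n-1}$ spikes. The net effect can be inhibitory.

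Under Poisson inputs, the limiting transfer function of the circuit is explicit. For $n=6$, it amplifies relative differences between input rates. Iterating this amplifier produces an activation function whose argument can carry weights of either sign, which leads to (ii).

For (i), we turn the circuit into a NOR gate that tolerates non-Poissonian inputs. We then assemble such gates into majority votes and apply Toom's stability theorem. Because intensities are unbounded, this step also needs a bound on the spread of bursts that does not depend on the large weights.

### 1.4. Structure

Section 2 defines the models and states the results. Section 3 analyzes the inhibitory circuit. Section 4 treats RMF limits, and Section 5 treats the lattice network. The appendices contain routine probabilistic estimates.

### 1.5. Related work

The Poisson Hypothesis was proved on finite time intervals for first-order replica models in [2, 9].

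For infinite networks, Galves and Löcherbach [13] obtained uniqueness of the stationary regime under weak-interaction conditions. The phase transitions of [10] on the lattice, and of [1, 18] for mean-field models with linear rates, separate extinction from survival and rely on an absorbing silent state. Oscillations and multistability have been found in mean-field models with nonlinear rates [7, 21]. Spiking networks are known to compute when thresholds or inhibition are available [5, 17]. To our knowledge, neither phase coexistence nor RMF multistability was known for excitatory linear intensities with positive spontaneous rates.

The idea that synchronizing excitation can switch activity off appears in the work of Gutkin et al. on conductance-based models [14]. Our proofs also borrow several standard tools. These are the Poisson embedding [6], Poincaré's parametrization of an unstable manifold, the density of ridge functions [8, 16], the realization of vector fields by recurrent networks [11], and block comparison with Toom's automata [20].

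## 2. LGL networks and their RMF limits

This section fixes the framework. Section 2.1 constructs LGL dynamics from Poisson processes, Section 2.2 defines RMF limits of any order, and Section 2.3 states the main results.

### 2.1. Linear Galves–Löcherbach models

Each neuron $i$ has a reset rate $r_i$, a base rate $b_i$ and a relaxation time $\tau_i$. It receives finitely many synapses, with weights $\mu_{ij}$, $j\ne i$. Throughout the paper,
$$0<r_i\le b_i,\qquad 0<\tau_i<\infty,\qquad \mu_{ij}\ge0 .$$
Let $N_i$ be the spike train of $i$, and let $S_i(t)$ be its last spike strictly before $t$. The stochastic intensity of $N_i$ is $\lambda_i=\nu_i+\sum_jx_{ij}$, where
$$\nu_i(t)=b_i-(b_i-r_i)e^{-(t-S_i(t))/\tau_i},\qquad x_{ij}(t)=\mu_{ij}\int_{(S_i(t),t)}e^{-(t-s)/\tau_i}N_j(ds). \tag{2.1}$$
This is the model of [3, 4]. We call $x_{ij}$ the *load* of the synapse.

A network started at a finite time behaves as if all its neurons had just been reset. It may carry initial loads, which decay and are erased like other loads. It is *at rest* if these loads vanish.

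A *stationary regime* is the law of a stationary family $(N_i)$ of simple point processes on $\mathbb R$, with finite rates and no common points, whose intensities with respect to their joint history are given by (2.1).

We build the dynamics from independent unit-rate Poisson processes on $\mathbb R\times\mathbb R_+$, called *clocks*. There is one base clock per neuron and one clock per synapse. A clock *rings below $y$* at time $t$ if it has a point $(t,y')$ with $y'\le y$. Neuron $i$ spikes when its base clock rings below $\nu_i(t)$, or when the clock of one of its synapses rings below the load of that synapse. Synapses of equal weight onto one neuron may be pooled, so that they share one load and one clock.

Removing the resets and replacing $\nu_i$ by $b_i$ gives a linear Hawkes network. With the same clocks, it has more spikes and larger loads. We call it the *dominating network*.

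### 2.2. Consistency equations

Partition a finite network into *clusters*. The largest cluster size is the *order* of the partition. In the RMF limit, each cluster evolves on its own, and each outside neuron $j$ is replaced by an independent Poisson process of rate $\beta_j(t)$. All targets of $j$ within the cluster receive the same process.

The *RMF dynamics* is defined by the requirement $\beta_i(t)=\mathbb E[\lambda_i(t)]$ for all $i$. It is well posed (Lemma A.2).

For constant input rates, let $F_i(\beta)$ be the stationary rate of $i$ in its cluster. The *consistency equations* are
$$\beta_i=F_i(\beta)\quad\text{for all } i. \tag{2.2}$$
At order two, these are the pair-partition equations of [4]. All the clusters we use are acyclic, and Lemma A.1 shows that $F_i$ is then well defined and continuous.

A single neuron with Poisson inputs spikes as a renewal process. The Laplace functional of the inputs gives the survival function of its interspike interval. Integrating this function yields
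$$\frac1{F_i(\beta)}=\int_0^\infty\exp\Big(-H(t)-\sum_j\beta_jH_{\mu_{ij}}(t)\Big)\,dt, \tag{2.3}$$
where
$$H(t)=\int_0^t\big(b_i-(b_i-r_i)e^{-s/\tau_i}\big)ds,\qquad H_\mu(t)=\int_0^t\Big(1-e^{-\mu\tau_i(1-e^{-s/\tau_i})}\Big)ds .$$
This is a form of the transfer function found in [3]. For comparison with our results, we record what the classical argument for sublinear maps gives.

**Proposition 2.1.** *At order one, (2.2) has exactly one solution. For a $\mathbb Z^2$-periodic network with finitely many neurons per site, the first-order equations have exactly one periodic solution.*

*Proof.* In both cases there are finitely many unknowns. The map $F$ is positive, continuous and nondecreasing. Since $H_\mu(t)\le\mu t^2/2$, we have $F(c\mathbf 1)=O(\sqrt c)$ as $c\to\infty$. Hence the iterates of $F$ from $0$ increase to a solution.

Each $H_\mu$ is convex and vanishes at $0$. For $c>1$ and $t>0$, this gives $cH_\mu(t)\le H_\mu(ct)$, and we also have $H(t)<H(ct)$. A change of variable in (2.3) then shows that $F_i(c\beta)<cF_i(\beta)$.

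Suppose that $\beta,\beta'$ are solutions with $c=\max_i\beta_i'/\beta_i>1$. Then $\beta_i'\le F_i(c\beta)<c\beta_i$ for every $i$, a contradiction. So $\beta'\le\beta$, and $\beta=\beta'$ by symmetry. ∎

### 2.3. Main results

**Theorem 2.2 (phase coexistence).** *For every $\kappa\in(0,1/2)$, there is a $\mathbb Z^2$-periodic LGL network with the following properties.*

1. *It has finitely many neurons per site, all with $\tau_i=1$. Its synapses lie within a site or join nearest-neighbor sites.*
2. *It has two translation-invariant stationary regimes. For a certain set $O$ of neurons at the origin, the probability that some neuron of $O$ spikes in $(0,1]$ is at least $1-\kappa$ in one regime and at most $\kappa$ in the other.*

In the next statement, $|\cdot|$ is the supremum norm and $Q_\rho=[-\rho,\rho]^d$.

**Theorem 2.3 (universality at order seven).** *Let $V:\mathbb R^d\to\mathbb R^d$ be continuous and let $\varepsilon\in(0,1)$. There exist a finite LGL network, a partition into acyclic clusters of one or seven neurons, disjoint sets of neurons $Z_1,\dots,Z_d$, and constants $\eta,\tau_*>0$ and $t_0\in(0,\varepsilon]$, such that the coordinates*
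$$\xi_p(\beta)=\frac1\eta\Big(\sum_{i\in Z_p}\beta_i-1\Big),\qquad 1\le p\le d,$$
*have the following properties.*

1. *There is a continuous field $\widetilde V$ on $Q_2$, with $|\widetilde V-V|\le\varepsilon$, such that $\xi$ maps the solutions of (2.2) satisfying $\xi(\beta)\in Q_2$ bijectively onto the zeros of $\widetilde V$.*
2. *For every $\xi^0\in Q_1$, there is a deterministic initial state for which the RMF dynamics gives an absolutely continuous path $\zeta(t)=\xi(\beta(\tau_*t))$ with $|\zeta(t)-\xi^0|\le\varepsilon$ on $[0,t_0]$ and*
$$|\zeta'(t)-V(\zeta(t))|\le\varepsilon$$
*for almost every $t\ge t_0$, as long as $\zeta$ has not left $Q_2$.*

**Corollary 2.4.** *For every $M\ge1$, some RMF limit of order at most seven has at least $M$ stationary solutions. Some RMF limit of order at most seven has rates that do not converge as $t\to\infty$.*

*Proof.* Take $d=1$, $V(\xi)=-\sin(2\pi M\xi)$ and $\varepsilon<1/(8M)$. For $0\le j<M$, the field $\widetilde V$ changes sign on the interval of center $j/M$ and radius $1/(4M)$. Each of these disjoint intervals therefore contains a solution. Moreover, if $\xi^0$ lies in the middle half of one of them, then $\zeta$ stays in that interval forever.

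Next take $d=2$ and, in complex notation, $V(\xi)=\mathrm i\xi+(1-4\xi\bar\xi)\xi$. Let $\xi^0=1/2$ and $\varepsilon=1/10$. Then $\zeta$ stays in the annulus with radii $1/4$ and $3/4$, and its angular speed exceeds $2/5$ after time $t_0$. ∎

## 3. An inhibitory circuit made of excitatory synapses

This section studies the circuit used in both theorems. Section 3.1 describes its response to isolated events. Section 3.2 computes its transfer function, and Section 3.3 shows that seven neurons suffice for amplification.

### 3.1. Two orders of spiking

Fix $n\ge1$ and $L\ge1$, and put $m=2^{n-1}$. A *block* consists of neurons $0,\dots,n$ with a common relaxation time $\tau$. We set $r_j=1/L$ for all $j$, and $b_j=1/L$ for $j\ge1$. The block has one shared input, whose spikes we call *arrivals*. The weights are
$$\mu_{ji}=L^j\quad(0\le i<j\le n),\qquad \mu_{j,\mathrm{in}}=L^{2n+1-j}\quad(0\le j\le n). \tag{3.1}$$
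We call these synapses, and their clocks and loads, *fast*. The block is *empty* when all fast loads vanish.

Neuron $0$ may have any base rate $b_0\ge 1/L$, and it may have an additional, slow synapse. A spike of neuron $0$ is *natural* if it is not caused by a fast clock. A *trigger* is an arrival or a natural spike.

Consider a time interval $I$ that contains $A$ arrivals. Suppose that at most $P$ spikes of the block in $I$ are not caused by fast clocks. Apart from the first spike of $j$ in $I$, a spike of $j$ caused by a fast clock requires a delivery on a fast synapse since the previous spike of $j$. Thus $N_j(I)\le1+P+A+\sum_{i<j}N_i(I)$, and by induction
$$N_j(I)\le2^j(1+P+A). \tag{3.2}$$
This bound depends neither on $L$ nor on the initial state.

**Lemma 3.1.** *Fix $n$, $\tau$, $\delta>0$ and a bounded interval $J=(t_-,t_+]$. Let $S\subset J$ be a set whose points are more than $\delta$ apart from each other and from $t_+$. There is an event $E_L(S)$, determined by the fast clocks and the base clocks of $1,\dots,n$ during $J$, such that $\inf_S\mathbb P[E_L(S)]\to1$ as $L\to\infty$.*

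*On this event, the base clocks of $1,\dots,n$ cause no spike in $J$, and the following holds whatever the state at $t_-$. Suppose that the triggers in $J$ occur at distinct times of $S$, the first being $s_1$. Then all spikes of the block in $(s_1+\delta,t_+]$ lie in intervals $[s,s+\delta]$, where $s$ is a later trigger. In such an interval:*

*(a) if $s$ is an arrival, every neuron spikes exactly once;*

*(b) if $s$ is a natural spike, neuron $0$ spikes once and neuron $n$ spikes exactly $m$ times.*

*Proof.* First consider an empty block that receives one trigger and is then driven by its fast clocks alone. We specify an intended order of spikes for each kind of trigger.

After an arrival, the intended order is $0,1,\dots,n$. Synapses only go forward, so this leaves the block empty.

After a natural spike, neurons $1,\dots,n$ are loaded. The intended rule is that the loaded neuron of highest index spikes next. Its spike unloads it and loads all neurons of higher index. Encode the set of loaded neurons by the integer $\sum_{j\text{ loaded}}2^{n-j}$. Each spike lowers this integer by one, from $2^n-1$ to $0$. Neuron $n$ spikes exactly when the integer is odd, which happens $m$ times.

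Each sequence has at most $2^n$ steps. At each step taken within time $\delta$, the intended neuron has load at least $e^{-\delta/\tau}L^\rho$, while the loads of the other neurons sum to at most $C_nL^{\rho-1}$. If the intended neuron is $j$, this holds with $\rho=2n+1-j$ in the first sequence and with $\rho=j$ in the second. So the intended neuron spikes next, and within time $2^{-n}\delta$, with probability tending to one.

Put $\delta'=\delta/(n+1)$. Let $E_L(S)$ be the event that:

- for each $s\in S$ and each kind of trigger, the fast clocks on $(s,s+\delta]$ would take an empty block triggered at $s$ through the intended sequence;
- no base clock of $1,\dots,n$ rings below $1/L$ in $J$;
- every fast clock rings below $e^{-\delta/\tau}L$ in every subinterval of $J$ of length $\delta'$.

Since $S$ has at most $(t_+-t_-)/\delta$ points, the probability of this event tends to one uniformly in $S$.

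It remains to show that the first trigger empties the block, whatever its state. Neuron $0$ spikes in $[s_1,s_1+\delta']$, and then has no fast load until the next trigger. Suppose that neurons $0,\dots,j-1$ have no fast load from time $s_1+j\delta'$ until the next trigger. Then the last delivery to $j$ before that trigger occurs in $[s_1,s_1+j\delta']$. By the third condition, $j$ spikes within $\delta'$ of this delivery, and it then has no fast load. By induction, the block is empty at $s_1+\delta$. The first condition now applies to each later trigger in turn. ∎

### 3.2. The transfer function

For $a,c>0$, define
$$G(a,c)=\Big(\int_0^\infty e^{-at-ct^2/2}\,dt\Big)^{-1}-a .$$

**Lemma 3.2.** *Let $b_0=1/L$, and let the arrivals be Poisson with rate $a$. Let neuron $0$ also receive an independent Poisson input of rate $c/w$ through a slow synapse of weight $w$. If $L\to\infty$, then $w\to0$, then $\tau\to\infty$, the stationary rate of neuron $n$ converges to $a+mG(a,c)$. Each limit is locally uniform in $(a,c)\in(0,\infty)^2$.*

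*Proof.* Write $F_j$ for the stationary rate of neuron $j$. Fix $w$ and $\tau$, and let $(a,c)$ range over a compact set. Obtain both inputs by thinning Poisson processes with the largest rates that occur. The slow load is then bounded by the shot noise $Y$ of the unthinned slow input.

Let $J=(0,t]$. Let $S$ consist of the unthinned arrivals in $J$, and of the times in $J$ at which the base clock of $0$ rings below $1$ or the slow clock rings below $Y$. This set contains all triggers. It does not depend on $L$, $a$ or $c$, it is independent of the clocks that define $E_L$, and its cardinality is square integrable.

Let $A(J)$ be the number of arrivals in $J$, and put
$$R=N_n(J)-mN_0(J)+(m-1)A(J).$$
Suppose that $S$ is separated as in Lemma 3.1 and that $E_L(S)$ holds. Then each trigger after the first contributes zero to $R$, so (3.2) gives $|R|\le C_n$. In all cases, (3.2) shows that $R$ is bounded in $L^2$, uniformly in $L$, $a$ and $c$.

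Letting $L\to\infty$ and then $\delta\to0$, we obtain $\limsup_L\sup_{a,c}|\mathbb E R|\le C_n$. Dividing by $t$ and letting $t\to\infty$ shows that
$$F_n-mF_0+(m-1)a\longrightarrow0\quad\text{uniformly as }L\to\infty.$$

The rate $F_0$ is given by (2.3), with exponent $-t/L-aH_{L^{2n+1}}(t)-(c/w)H_w(t)$. In the successive limits, this exponent tends to $-at-ct^2/2$. The integrand is dominated by $e^{-aH_1(t)}$. Hence $F_0\to a+G(a,c)$ locally uniformly, and the lemma follows. ∎

### 3.3. Amplification with seven neurons

Let $I_k=\int_0^\infty t^ke^{-at-t^2/2}dt$. Integration by parts gives
$$1=aI_0+I_1,\qquad kI_{k-1}=aI_k+I_{k+1}\quad(k\ge1).$$
Hence $g(a)=G(a,1)=I_1/I_0$ satisfies
$$G(a,c)=\sqrt c\,g(a/\sqrt c),\qquad g'=g^2-I_2/I_0=g^2+ag-1<0 . \tag{3.3}$$
In particular, $0<G(a,c)\le\sqrt c$.

Since $g'(0)=2/\pi-1<-1/4$, the function $a+4G(a,c)$ decreases in $a$ for small $a$. Thus four neurons already suffice for an excitatory input to lower an output rate. For a pair, $m=1$ and this mechanism is absent.

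For feedback we need a stronger property. Take $n=6$ and set
$$\Phi(a,c)=a+32\,G(a,c).$$

**Lemma 3.3.** *At $(a,c)=(2,1)$, the numbers $\theta_+=c\,\partial_c\Phi/\Phi$ and $\theta_-=-a\,\partial_a\Phi/\Phi$ are positive, and $\theta_++\theta_->1$.*

*Proof.* Let $g=g(2)$ and $D=1-2g-g^2$. By (3.3), $\partial_aG=-D$ and $\partial_cG=g/2+D$ at $(2,1)$. Therefore
$$\theta_+=\frac{16g+32D}{2+32g},\qquad\theta_-=\frac{64D-2}{2+32g},\qquad\theta_++\theta_--1=\frac{96D-16g-4}{2+32g}.$$
If $g<3/8$, then $D>7/64$ and all three numerators are positive.

To prove that $g<3/8$, consider the ratios $g_k=I_k/I_{k-1}$ at $a=2$. They satisfy $g_{k+1}=k/g_k-2$, and they increase strictly by the Cauchy–Schwarz inequality. If $g_1\ge3/8$, then $g_2\le2/3$, $g_3\ge1$ and $g_4\le1$. This contradicts $g_3<g_4$. ∎

## 4. Replica-mean-field limits of order seven

This section proves Theorem 2.3. Section 4.1 collects the transfer functions of feedforward RMF networks, Section 4.2 produces weights of both signs, and Section 4.3 closes the feedback loop.

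### 4.1. Feedforward modules

A *module* is a finite network with $d$ external Poisson inputs and a designated set of output neurons. It is partitioned into acyclic clusters of one or seven neurons, and the graph of clusters is also acyclic. Its *transfer function* maps the input rates to the total stationary rate of the output neurons in the RMF limit.

Let $\mathcal R$ be the class of functions $(0,\infty)^d\to(0,\infty)$, $d\ge1$, that are locally uniform limits of transfer functions.

**Lemma 4.1.** *The class $\mathcal R$ is closed under sums, composition and positive locally uniform limits. It contains $\Phi$ and every nonzero affine function with nonnegative coefficients.*

*Proof.* Sums are realized by disjoint unions. To compose, take disjoint copies of the inner modules. Give each output neuron of an inner module the synapses of the corresponding input of the outer module. In the RMF limit, these neurons deliver independent Poisson processes, whose superposition is Poisson with the summed rate. Both operations pass to locally uniform limits.

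An isolated neuron with $r_i=b_i=c$ realizes the constant $c$. Next consider a single neuron with one input of rate $z$ and weight $\mu$. Let $r_i=b_i=\tau_i\to0$ with $\mu\tau_i=\vartheta$ fixed. By (2.3), its rate tends to $(1-e^{-\vartheta})z$. Sums of these functions give the affine functions. Finally, Lemma 3.2 and composition with $c\mapsto c/w$ give $\Phi$. ∎

### 4.2. Weights of both signs

**Lemma 4.2.** *There is a bounded, continuous, nonconstant function $\psi:\mathbb R\to(0,\infty)$ such that $z\mapsto\psi(w\cdot z+c)$ belongs to $\mathcal R$ for all $w\in\mathbb R^d$ and $c\in\mathbb R$.*

*Proof.* In this proof, norms are Euclidean. Define a smooth self-map of $(0,\infty)^2$ by
$$\Psi(u,v)=\frac{\big(\Phi(2v,u),\ \Phi(2u,v)\big)}{\Phi(2,1)} .$$
Its coordinates belong to $\mathcal R$. It fixes $\mathbf 1=(1,1)$, where its derivative is
$$A=\begin{pmatrix}\theta_+&-\theta_-\\-\theta_-&\theta_+\end{pmatrix}.$$
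By Lemma 3.3, $\gamma=\|A\|=\theta_++\theta_->1$. Moreover, $\gamma^{-l}A^l$ converges to the orthogonal projection $\Pi$ onto $\mathbb R(1,-1)$.

Put $P_k(s)=\Psi^k(\mathbf 1+\gamma^{-k}s)$. For small $h$, we have $\|D\Psi(\mathbf 1+h)\|\le\gamma(1+C|h|)$. Choose a small $s_0>0$ with $\prod_{i\ge1}(1+2Cs_0\gamma^{-i})\le2$. The chain rule and induction on $j\le k$ show that $s\mapsto\Psi^j(\mathbf 1+\gamma^{-k}s)$ is $2\gamma^{j-k}$-Lipschitz on $\{|s|\le s_0\}$. In particular, every $P_k$ is $2$-Lipschitz there.

For fixed $l$ and $|s|\le s_0/2$, Taylor's formula for $\Psi^l$ gives
$$P_{k+l}(s)=P_k\big(\gamma^{-l}A^ls+O(\gamma^{-k}|s|^2)\big). \tag{4.1}$$
Taking $l=1$ and $s=\Pi s$, we see that $P_k(s)$ converges to a limit $P(s)=\mathbf 1+s+O(|s|^2)$. For general $s$, (4.1) gives
$$\limsup_k|P_k(s)-P(\Pi s)|\le2|\gamma^{-l}A^ls-\Pi s|$$
for every $l$. So $P_k(s)\to P(\Pi s)$, uniformly near $0$ by equicontinuity. The identity $P_{k+l}(s)=\Psi^l(P_k(\gamma^{-l}s))$ extends this to locally uniform convergence on $\mathbb R^2$. The limit has positive coordinates and depends only on $s_1-s_2$.

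Write the first coordinate of the limit as $\psi(s_1-s_2)$. Then $\psi(t)=1+t/2+O(t^2)$, so $\psi$ is not constant. Since $\Phi(2v,u)\le2v+32\sqrt u$ and $\Phi(2,1)>2$, the square $(0,R]^2$ is invariant under $\Psi$ for large $R$. Hence $\psi$ is bounded.

Finally, write $w=w^+-w^-$ with $w^\pm\ge0$. Put $s_1=w^+\cdot z+c$ and $s_2=w^-\cdot z$. For large $k$, both $1+\gamma^{-k}s_1$ and $1+\gamma^{-k}s_2$ are affine in $z$ with nonnegative coefficients. Lemma 4.1 completes the proof. ∎

Output rates can be added but not subtracted. We therefore need a one-sided version of the density theorem of [8, 16].

**Lemma 4.3.** *For compact $Q\subset\mathbb R^d$, the finite sums $c_0+\sum_l\alpha_l\psi(w_l\cdot\xi+c_l)$, with $c_0\in\mathbb R$ and $\alpha_l\ge0$, are dense in $C(Q)$.*

*Proof.* These sums form a convex cone that contains all constants. Suppose that it is not dense. The Hahn–Banach theorem then gives a nonzero signed measure $\varrho$ of total mass zero such that
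$$\int\psi(w\cdot\xi+c)\,\varrho(d\xi)\ge0\quad\text{for all }w,c .$$
After mollifying, we may assume that $\psi$ is smooth and nonconstant, with all derivatives bounded.

For $k\ge2$, the derivative $\psi^{(k)}$ takes both signs. Otherwise $\psi^{(k-2)}$ would be bounded and convex or concave, hence constant, and $\psi$ would be a bounded polynomial.

Suppose that $\varrho$ annihilates all polynomials of degree less than $k$. Replacing $w$ by $tw$ and letting $t\downarrow0$ gives
$$\psi^{(k)}(c)\int(w\cdot\xi)^k\varrho(d\xi)\ge0 .$$
The integral must vanish: replace $w$ by $-w$ if $k=1$, and vary $c$ if $k\ge2$. The functions $(w\cdot\xi)^k$ span the homogeneous polynomials of degree $k$. By induction, $\varrho$ annihilates all polynomials, so $\varrho=0$, a contradiction. ∎

### 4.3. Closing the loop

*Proof of Theorem 2.3.* Let $f(\xi)=\xi+V(\xi)$. Approximate each coordinate $f_p$ on $Q_2$, to within $\varepsilon/6$, by a sum $\hat f_p$ as in Lemma 4.3. Choose $\eta\le1/4$ so small that $1+\eta c_0>0$ for each of the constant terms $c_0$. By Lemmas 4.1 and 4.2, the functions $z\mapsto1+\eta\hat f_p((z-\mathbf 1)/\eta)$ belong to $\mathcal R$. So there are $d$ modules whose transfer functions $\Theta=(\Theta_1,\dots,\Theta_d)$ satisfy
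$$|\Theta(\mathbf 1+\eta\xi)-\mathbf 1-\eta f(\xi)|\le\varepsilon\eta/3,\qquad\xi\in Q_2 . \tag{4.2}$$
By Lemma A.1, some $B\ge2$ bounds their total output rates $y_p$ whenever their input rates are at most $2$. This holds both at stationarity and when the modules start at rest.

Let $Z_p$ consist of $K$ single-neuron clusters with relaxation time $\tau_*$ and $r_i=b_i=K^{-2}$. Each of them receives weight $1/(K\tau_*)$ from every output neuron of module $p$. The set $Z_p$ provides input $p$ of every module. Let $z_p$ be its total rate.

The total load $x$ of a neuron of $Z_p$ satisfies
$$\frac{d}{dt}\mathbb E x=-\frac{\mathbb E x}{\tau_*}+\frac{y_p}{K\tau_*}-\mathbb E\big[(K^{-2}+x)x\big].$$
Since $z_p=K(K^{-2}+\mathbb E x)$, this reads
$$\tau_*z_p'=-z_p+y_p+\omega_p,\qquad \omega_p=K^{-1}-K\tau_*\,\mathbb E\big[(K^{-2}+x)x\big]. \tag{4.3}$$
If $y_p\le B$ and $x(0)\le B/K$, comparison with the shot noise without resets gives
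$$\mathbb Ex\le B/K,\qquad \mathbb Ex^2\le(B^2+B/\tau_*)/K^2.$$
The same bounds hold at stationarity. For any given $\tau_*$, we can therefore choose $K\ge2$ so that $|\omega|\le\varepsilon\eta/3$.

For part 1, note that a solution of (2.2) is determined by $z$, because the modules are feedforward. The equations reduce to $z_p=KF_*(\Theta_p(z))$, where $F_*$ is the transfer function of one neuron of $Z_p$. Define
$$\widetilde V_p(\xi)=\frac{KF_*(\Theta_p(\mathbf 1+\eta\xi))-1}{\eta}-\xi_p .$$
The zeros of $\widetilde V$ correspond exactly to the solutions. The stationary form of (4.3), together with (4.2), gives $|\widetilde V-V|\le\varepsilon$.

For part 2, start the modules at rest. Give each neuron of $Z_p$ the initial load $(1+\eta\xi^0_p)/K-K^{-2}$, which lies in $[0,B/K]$. Until $\zeta$ leaves $Q_2$, (4.3) gives $|z'|\le(B+1)/\tau_*$.

By Lemma A.1, there are $t_1,\delta>0$, depending only on the modules and on $\varepsilon\eta$, with the following property. If $t\ge t_1$ and $z$ stays within $\delta$ of $z(t)$ on $[t-t_1,t]$, then
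$$|y(t)-\Theta(z(t))|\le\varepsilon\eta/3. \tag{4.4}$$
Choose $\tau_*$ so large that $t_0=t_1/\tau_*$ satisfies $(B+1)t_0\le\min(\delta,\varepsilon\eta)$. Then choose $K$ as above. It follows that $t_0\le\varepsilon$ and $|\zeta-\xi^0|\le\varepsilon$ on $[0,t_0]$. Moreover, (4.4) holds from time $t_1$ until the exit time. Combining (4.2), (4.3) and (4.4) gives $|\zeta'-V(\zeta)|\le\varepsilon$. ∎

## 5. Two stationary regimes on the square lattice

This section proves Theorem 2.2. Section 5.1 defines the network and Section 5.2 bounds its bursts. Section 5.3 shows that its components act as NOR gates, and Section 5.4 concludes by comparison with a cellular automaton.

### 5.1. The network

Let $T$ be a large integer, and set
$$n=T,\qquad m=2^{T-1},\qquad k=\lceil e^{\sqrt T}\rceil,\qquad b=T^{1/4},\qquad h=T^{-3}.$$
The parameter $L$ is chosen last. All relaxation times equal $1$.

A *gate* consists of a block, with $b_0=b$ and no slow synapse, together with $k$ *output neurons*. Each output neuron has $r_i=b_i=1/L$. It has a single synapse, of weight $1/m$, from neuron $n$ of the block. A gate $g'$ *feeds* a gate $g$ if the output spikes of $g'$ are arrivals for the block of $g$.

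Each site $v\in\mathbb Z^2$ carries four gates $X_v$, $Y_{v,1}$, $Y_{v,2}$, $Y_{v,3}$. The three gates $Y_{v,i}$ are fed, respectively, by the three pairs of gates taken from $\{X_v,X_{v+e_1},X_{v+e_2}\}$. All three feed $X_v$. Thus every gate has at most three feeders and feeds at most six gates.

We use three partitions of time: the *slots* $(ih,(i+1)h]$, the unit intervals $I_l=(l,l+1]$, and the *epochs* $(2Tp,2T(p+1)]$, where $i,l,p\in\mathbb Z$. A gate is *on at $l$* if every slot of $I_l$ contains one of its output spikes. It is *off at $l$* if $I_l$ contains none.

We select the two regimes by boundary conditions. Let $\Lambda=[-M,M]^2\cap\mathbb Z^2$. A *cell* $(v,p)$ is a site together with an epoch. It is *free* if $v\in\Lambda$ and $p\ge0$, and *clamped* otherwise. Start the network at rest at time $-6T$, and modify it in one of two ways.

- In the *on-system*, arrivals at $X_v$ are discarded during clamped cells.
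- In the *off-system*, spikes sent by $X_v$ during clamped cells are not delivered, and $X_v$ is declared off there.

In both systems, each gate depends on finitely many others, so the dynamics is well defined. The estimates below hold for both systems, uniformly in $M$.

### 5.2. Control of bursts

Let $P_g(l)$ count the rings in $I_l$ of the base clocks of the block of $g$ below the respective base rates. Let $C_g(l)$ be $1+P_g(l)$ plus the number of output spikes of $g$ in $I_l$. Call $(g,l)$ *overloaded* if $C_g(l)>k^3$.

Let $A_g(l)$ be the number of arrivals at $g$ in $I_l$. By (3.2), the total weight delivered to an output neuron of $g$ during $I_l$ is at most
$$2\big(1+P_g(l)+A_g(l)\big). \tag{5.1}$$
This is at most $8k^3$ if neither $g$ nor any of its feeders is overloaded at $l$.

**Lemma 5.1.** *For large $T$, all $L\ge1$ and every finite set $\mathcal A$ of pairs $(g,l)$,*
$$\mathbb E\exp\sum_{(g,l)\in\mathcal A}C_g(l)\le e^{k^3|\mathcal A|/2}.$$
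*In particular, all pairs in $\mathcal A$ are overloaded with probability at most $e^{-k^3|\mathcal A|/2}$.*

*Proof.* A spike of an output neuron in $I_l$ falls in at least one of four cases:

- it is the first spike of that neuron in $I_l$;
- its base clock rings below $1/L$;
- its synaptic clock rings below $24k$;
- it erases a load larger than $24k$, all of which was delivered during $I_l$.

By (5.1), the last case accounts for at most $(1+P_g(l)+A_g(l))/12$ spikes over all $k$ output neurons. Hence
$$C_g(l)\le\chi_g(l)+\frac1{12}\sum_{g'}C_{g'}(l),$$
where $g'$ runs over the feeders of $g$ whose spikes are not always discarded. Here $\chi_g(l)$ is $k+2$ plus twice the number of rings that are counted in $P_g(l)$ or described in the second and third cases. For large $T$, this number is Poisson with mean at most $25k^2$. The variables $\chi_g(l)$ are independent, and $\mathbb Ee^{2\chi_g(l)}\le e^{k^3/2}$ for large $T$.

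Write the inequality as $C\le\chi+WC$. The matrix $W$ has row sums at most $1/4$ and column sums at most $1/2$. Each gate has finitely many ancestors, so iteration gives $C\le\sum_{j\ge0}W^j\chi$. Thus $\sum_{\mathcal A}C_g(l)\le\sum c_{g,l}\chi_g(l)$, with deterministic coefficients satisfying $0\le c_{g,l}\le2$ and $\sum c_{g,l}\le2|\mathcal A|$.

The first claim follows from independence and Jensen's inequality $\mathbb Ee^{c\chi}\le(\mathbb Ee^{2\chi})^{c/2}$. The second follows from Markov's inequality. ∎

### 5.3. Gates compute NOR

**Lemma 5.2.** *For every large $T$, one can choose $L$ so that the following holds. For each gate $g$ and each $l\ge-3T$, there is an event $E(g,l)$ of probability at least $1-T^{-3/2}$, determined by the clocks of $g$ and of its feeders during $(l-T-1,l+1]$.*

*Suppose that $E(g,l)$ holds, and that $g$, its feeders and their feeders are not overloaded during that period. Then:*

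*(a) if every slot of $(l-T,l+1]$ contains an arrival at $g$, then $g$ has no output spike in $I_l$;*

*(b) if $g$ has no arrival in $(l-T,l]$, then every slot of $I_l$ contains an output spike of $g$.*

*Proof.* Put $J=(l-T,l+1]$. Let $S$ be the set of times in $J$ at which the base clock of neuron $0$ of $g$ rings below $b$, or the synaptic clock of an output neuron of a feeder rings below $k^4$. Define $E(g,l)$ by five conditions.

1. For each output neuron of $g$ and of its feeders, the synaptic clock rings below $T$ in $I_{l-T-1}$, and the base clock does not ring below $1/L$ in $J$.
2. The base clock of neuron $0$ does not ring below $4bh$ in $J$. In each $I_{l'}\subset J$, it rings at least once below $b/2$ and at most $2b$ times below $b$.
3. No synaptic clock of an output neuron of $g$ rings below $k^{-2}$ in $I_l$.
4. For each slot $\Delta\subset I_l$, some output neuron of $g$ has a synaptic clock that rings below $1$ in $I_{l-3}$, does not ring below $10b$ in $(l-2,\inf\Delta]$, and rings below $e^{-3}$ in $\Delta$.
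5. The points of $S$ are more than $\delta$ apart from each other and from the integers, and the event $E_L(S)$ of Lemma 3.1 holds for the block of $g$ on $J$.

For an absolute constant $c>0$, the first four conditions fail with probabilities at most, respectively,
$$4ke^{-T}+\frac{4k(T+1)}L,\qquad (T+1)(4bh+2e^{-b/3}),\qquad\frac1k,\qquad T^3\exp(-ckhe^{-30b}).$$
For $L\ge kT^3$, their sum is $O(T^{-7/4})$.

The set $S$ is finite, does not depend on $L$, and is independent of the clocks that define $E_L$. We can therefore choose $\delta\le h$, and then $L\ge kT^3$, so that condition 5 fails with probability at most $T^{-2}$. This proves the probability bound.

At the ring in condition 1, an output neuron either spikes or has load less than $T$. By (5.1), its load throughout $J$ is then at most $T+8k^3(T+2)\le k^4$. This applies to the output neurons of $g$ and of its feeders. Consequently all triggers of $g$ in $J$ occur at distinct times of $S$, and Lemma 3.1 applies.

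*Proof of (a).* The first trigger occurs in the first slot of $J$. Each later arrival makes neuron $0$ spike within $\delta\le h$. So during $(l-T+1,l+1]$, the time since its last spike is at most $3h$, and $\nu_0\le1/L+3bh\le4bh$. By condition 2, this period contains no natural spike.

Neuron $n$ therefore spikes once per arrival in this period, hence at most $3k^3T$ times. During $I_l$, every output neuron has load at most
$$k^4e^{1-T}+3k^3T/m\le k^{-2}$$
for large $T$. By conditions 1 and 3, none of them spikes in $I_l$.

*Proof of (b).* Neuron $0$ spikes in any two consecutive unit intervals of $J$. Indeed, if it is silent in the first, then $\nu_0\ge b(1-e^{-1})>b/2$ in the second until it spikes, and condition 2 applies.

There are no arrivals in $(l-T,l]$, so all spikes of neuron $0$ there are natural, except possibly the first. Hence the first trigger in $J$ occurs before $l-4$, and there is a natural spike in $(l-2,l]$. The resulting $m$ spikes of neuron $n$ deliver total weight $1$ to each output neuron during $(l-2,l]$.

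Fix a slot $\Delta\subset I_l$, and take the output neuron given by condition 4. Its load is at most $1$ just after its ring in $I_{l-3}$. From then until $l+1$, it receives at most $8b$ through natural spikes and at most $3k^3/m\le1$ through arrivals. Its load therefore stays below $10b$, and it does not spike in $(l-2,\inf\Delta]$.

The weight delivered during $(l-2,l]$ thus keeps its load at least $e^{-3}$ in $\Delta$ until it spikes. By condition 4, it spikes in $\Delta$. ∎

### 5.4. Comparison with Toom's rule

We use Toom's theorem for monotone rules with finite memory [20, Theorems 5 and 6]. See also [12] for the class of admissible errors, and [19, Remark 5] for the criterion with memory.

**Toom's theorem.** *Let $U_0,U_1,U_2$ be finite nonempty subsets of $\mathbb Z^2\times\{-1,-2,\dots\}$, such that no ray from the origin meets all three convex hulls. For every $\kappa'>0$, there is $\epsilon>0$ with the following property. Let $\mathcal F\subset\mathbb Z^2\times\{t_*,t_*+1,\dots\}$ be a random set such that $\mathbb P[\mathcal A\subset\mathcal F]\le\epsilon^{|\mathcal A|}$ for all finite $\mathcal A$. Let $\omega:\mathbb Z^3\to\{0,1\}$ vanish before time $t_*$ and satisfy*
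$$\omega(a)\le\min_i\max_{u\in U_i}\omega(a+u)\quad\text{for all }a\notin\mathcal F. \tag{5.2}$$
*Then $\mathbb P[\omega(a)=1]\le\kappa'$ for every $a$.*

The theorem is usually stated with equality in (5.2). The version above follows by monotonicity, on comparing $\omega$ with the configuration that equals $1$ on $\mathcal F$ and obeys the rule elsewhere.

*Proof of Theorem 2.2.* Fix $\sigma\in\{\text{on},\text{off}\}$ and consider the $\sigma$-system. For $p\ge-1$, call the cell $(v,p)$ *faulty* if at least one of the following occurs:

- $E(g,l)$ fails for some gate $g$ at $v$ and some $l$ with $2Tp-T\le l<2T(p+1)$;
- some gate at $v$, $v+e_1$ or $v+e_2$ is overloaded during epoch $p-2$, $p-1$ or $p$.

*Step 1: faults are rare.* A fault of the first kind has probability at most $12T^{-1/2}$. It depends only on the clocks in the region $\{v,v+e_1,v+e_2\}\times\{p-2,p-1,p\}$. A fault of the second kind requires one of the $72T$ pairs $(g,l)$ in that region to be overloaded. These regions are disjoint for distinct cells that are congruent modulo $(2,2,3)$.

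Take $j$ such cells. By independence, they all have faults of the first kind with probability at most $(12T^{-1/2})^j$. By Lemma 5.1, they all have faults of the second kind with probability at most $(72Te^{-k^3/2})^j$, which is smaller.

Every finite set $\mathcal A$ of cells has a subset $\mathcal A'$ of congruent cells with $|\mathcal A'|\ge|\mathcal A|/12$. There are $2^{|\mathcal A'|}$ ways to assign a kind of fault to each cell of $\mathcal A'$, and each assignment uses one kind at least half the time. For large $T$, it follows that
$$\mathbb P[\text{all cells of }\mathcal A\text{ are faulty}]\le2^{|\mathcal A'|}(12T^{-1/2})^{|\mathcal A'|/2}\le(48T^{-1/2})^{|\mathcal A|/24}. \tag{5.3}$$

*Step 2: cells without faults take majority votes.* Let $(v,p)$ be free and not faulty, and let $I_l$ lie in epoch $p$. Suppose that two of the gates $X_v,X_{v+e_1},X_{v+e_2}$ are in state $\sigma$ at all of $l-2T,\dots,l-1$. We claim that $X_v$ is in state $\sigma$ at $l$.

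If $\sigma$ is on, each $Y_{v,i}$ is fed by at least one of these two gates. By Lemma 5.2(a), all the $Y_{v,i}$ are off at $l-T,\dots,l-1$. By Lemma 5.2(b), $X_v$ is on at $l$.

If $\sigma$ is off, consider the gate $Y_{v,i}$ fed by exactly these two gates. By Lemma 5.2(b), it is on at $l-T,\dots,l$. By Lemma 5.2(a), $X_v$ is off at $l$.

*Step 3: application of Toom's theorem.* Let $\mathcal D$ be the set of cells with $v\in\Lambda+\{0,e_1,e_2\}$ and $p\ge-1$. Let $\mathcal F$ be the set of faulty cells in $\mathcal D$. Set $\omega(v,p)=1$ if $(v,p)\in\mathcal D$ and $X_v$ fails to be in state $\sigma$ on some unit interval of epoch $p$. Set $\omega(v,p)=0$ otherwise. Define
$$U_0=\{e_1,e_2\}\times\{0,-1\},\qquad U_i=\{(0,-1),(e_i,0),(e_i,-1)\}\quad(i=1,2).$$

Then (5.2) holds. At a clamped cell without a fault, $\omega$ vanishes, by Lemma 5.2(b) in the on-system and by convention in the off-system. At a free cell without a fault, the bound for $U_0$ follows directly from Step 2. The bounds for $U_1$ and $U_2$ follow from Step 2 by induction on $l$ within the epoch.

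No ray meets all three convex hulls. Indeed, the spatial coordinates satisfy $v_2=0$ on $U_1$, $v_1=0$ on $U_2$, and $v_1+v_2=1$ on $U_0$. The linear bijection $(v,p)\mapsto(v,p-v_1-v_2)$ of $\mathbb Z^3$ preserves this property. It makes the last coordinate negative on every $U_i$, and bounded below on $\mathcal D$.

By (5.3) and Toom's theorem, we can now fix $T$, and then $L$, so that $\mathbb P[\omega(v,p)=1]\le\kappa/2$ for all cells, all $M$ and both values of $\sigma$.

*Step 4: passage to stationarity.* Any interval of length one contains a slot and meets at most two epochs. Take such an interval in $(0,\infty)$, and let $v\in\Lambda$. The probability that the interval contains an output spike of $X_v$ is at least $1-\kappa$ in the on-system and at most $\kappa$ in the off-system.

Lemma B.1 turns each system into a translation-invariant stationary regime as $M\to\infty$. A stationary point process almost surely has no point at $0$ or $1$, so both bounds pass to the limit. Taking $O$ to be the output neurons of $X_0$ completes the proof. ∎

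## Appendix A. Clusters with time-dependent inputs

**Lemma A.1.** *Consider an acyclic cluster or a module, with input rates bounded by $B_0$.*

1. *Under constant inputs $\bar\beta$, it has a unique stationary version, whose rates $F_i(\bar\beta)$ are continuous in $\bar\beta$.*
2. *At stationarity, or when it starts at rest, its mean rates are bounded uniformly in time and in the inputs.*
3. *For every $\varepsilon>0$, there are $t_1,\delta>0$ with the following property. If the system starts at rest at time $0$, $t\ge t_1$, and the input rates stay within $\delta$ of $\bar\beta$ on $[t-t_1,t]$, then $|\mathbb E\lambda_i(t)-F_i(\bar\beta)|\le\varepsilon$ for all $i$.*

*Proof.* First consider a cluster, and order its neurons so that synapses go forward. Run two copies from different states, with the same clocks and inputs. Suppose that the neurons preceding $i$ have begun to spike identically in both copies. The next ring of the base clock of $i$ below $r_i$ resets $i$ in both, and from then on $i$ also behaves identically.

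The copies therefore merge after a time bounded by a sum of independent exponential variables with rates $r_i$. This bound does not depend on the states or the inputs. Starting the cluster further and further in the past gives the unique stationary version.

The dominating network is acyclic and has exponential kernels. So the intensities have second moments bounded uniformly in time, which gives part 2.

For part 3, couple the cluster on $[t-t_1,t]$ with the stationary version for $\bar\beta$, using the same clocks. The inputs can be coupled so that they differ with probability $O(\delta t_1)$. Choosing $t_1$ large and then $\delta$ small makes the two states agree at time $t$ with probability close to one. The Cauchy–Schwarz inequality gives part 3. The same coupling gives continuity of $F_i$.

For a module, argue by induction along the graph of clusters. If the external inputs are nearly constant over a long enough window, then the rates entering the next cluster are close to their stationary values over the window that this cluster requires. ∎

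**Lemma A.2.** *For a finite network with a given partition and a deterministic initial state, the RMF dynamics has a unique locally bounded solution.*

*Proof.* Fix a finite time horizon. Let $\Gamma$ map the input rates $\beta(\cdot)$ to the resulting mean intensities. Let $\beta^+$ denote the mean rates of the dominating network. They solve a linear Volterra equation, which is unchanged when inputs are replaced by Poisson processes with the same mean rates. Hence $\Gamma$ preserves the set $\{0\le\beta\le\beta^+\}$.

On this set, domination shows that adding one input spike changes $\mathbb E\lambda_i(t)$ by at most a constant. The perturbation formula for Poisson processes [15, Chapter 19] expresses the derivative of an expectation with respect to the input intensity as the mean effect of one added point. It gives
$$|\Gamma\beta(t)-\Gamma\beta'(t)|\le C\int_0^t|\beta(s)-\beta'(s)|\,ds .$$
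Picard iteration yields existence. The same estimate holds on any bounded set of inputs, so Gronwall's lemma yields uniqueness. ∎

## Appendix B. The infinite-volume limit

**Lemma B.1.** *Fix $T$, $L$ and $\sigma$ as in Section 5. Move the space-time origin of the $\sigma$-system to an independent uniform point of $([-M/2,M/2]^2\cap\mathbb Z^2)\times[M,2M]$. The resulting laws are tight in the product of the vague topologies. Every limit point as $M\to\infty$ is a translation-invariant stationary regime of the unmodified network.*

*Proof.* By Lemma 5.1 and (3.2), the number of spikes of a neuron in a unit interval has moments of all orders, uniformly in the neuron, the interval and $M$. Since
$$\lambda_i(t)\le b_i+\sum_j\mu_{ij}\int_{(-\infty,t)}e^{-(t-s)}N_j(ds),$$
the same holds for the supremum of $\lambda_i$ over a unit interval. This gives tightness and finite limiting rates. The averaging makes every limit point invariant under shifts in space and time.

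Fix two neurons, possibly equal, and a bounded window. By the moment bounds, the expected number of pairs of distinct spikes of these neurons within $\delta$ of each other is $O(\delta)$, uniformly in $M$. The limiting processes are therefore simple and have no common points.

Every intensity is at least $1/L$. So a neuron is silent on an interval of length $u$ with probability at most $e^{-u/L}$, and this bound passes to the limit. In particular, $S_i(t)$ is almost surely finite in the limit.

Fix $s<t$. It follows that $N_i((s,t])$ and $\int_s^t\lambda_i(u)\,du$, with $\lambda_i$ computed from (2.1), are continuous functions of the configuration at almost every limiting configuration.

In the shifted system with large $M$, formula (2.1) is the true intensity of $i$ once $i$ has spiked after the end of the initial clamping. This happens before time $s$ with probability tending to one. Uniform integrability now gives, in the limit,
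$$\mathbb E\Big[\Xi\,\Big(N_i((s,t])-\int_s^t\lambda_i(u)\,du\Big)\Big]=0$$
for every bounded continuous function $\Xi$ of finitely many spike trains that depends only on a compact window before $s$. A monotone class argument extends this identity to the whole past. Hence (2.1) is the stochastic intensity of $N_i$. ∎
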